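# The Metropolis algorithm on Lipschitz domains: a short proof by averaging along segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis, Lebeau and Michel analysed the Metropolis algorithm with small step $h$ on a bounded connected Lipschitz domain, for a density bounded above and away from zero. They obtained a Weyl bound, a spectral gap $g$ of order $h^2$, and a total variation bound $Ce^{-ng}$ with $C$ independent of $h$. We derive all three from one inequality, proved by cutting a segment into equal pieces. The same inequality leads to short proofs of their two other theorems: the convergence of the rescaled eigenvalues, and the application to $N$ hard balls of diameter $\epsilon$ in dimension $d\ge2$ when $N\epsilon$ is small.

## 1 Introduction and results

Fix a bounded connected open set $\Omega\subset\mathbb R^d$ and a probability measure $\pi=\rho\,dx$ on $\Omega$, with $\rho$ measurable and $0<m\le\rho\le M$. We write $B_1$ for the open unit ball and $|E|$ for the volume of a set $E$. For $0<h\le1$, the Metropolis kernel is

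$$
T_{h,\rho}(x,dy)=m_{h,\rho}(x)\delta_x(dy)+K_{h,\rho}(x,y)\,dy,\qquad
K_{h,\rho}(x,y)=\frac{1_{|x-y|<h}}{|B_1|h^d}\min\Big(\frac{\rho(y)}{\rho(x)},1\Big), \tag{1.1}
$$

where $x,y\in\Omega$ and $m_{h,\rho}(x)$ makes the total mass equal to $1$. This kernel is reversible with respect to $\pi$. Diaconis, Lebeau and Michel [6] described its spectrum and its rate of convergence for small $h$. Their motivating example was the hard disc model, for which the algorithm was invented. Our purpose is to give simpler proofs of their theorems.

Functions are real valued. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. The spectral gap is

$$
g(h,\rho)=\inf_{u\text{ non-constant}}\frac{\langle(1-T_{h,\rho})u,u\rangle}{\operatorname{Var}_\pi(u)}.
$$

For a signed measure $\mu$, we set $\|\mu\|_{TV}=\sup_{|u|\le1}|\int u\,d\mu|$.

**Definition 1.** For $x\in\Omega$, let $V_x=\{w\in B_1:\ [x,x+w]\subset\Omega\}$. We consider two conditions on $\Omega$.

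**(V)** The number $v=\inf_{x\in\Omega}|V_x|$ is positive.

**(C)** For each point of $\overline\Omega$ there are an open neighbourhood $U$ and a non-empty open set $W\subset B_1$ such that $x+tw\in\Omega$ whenever $x\in U\cap\overline\Omega$, $w\in W$ and $0<t\le1$.

A Lipschitz domain satisfies (C). Indeed, near a boundary point it has the form $\{y_d<\psi(y')\}$ with $\psi$ Lipschitz. If $W$ is a small enough ball around $-\tau e_d$, with $\tau>0$ small, then $\psi(y')-y_d$ increases strictly along every direction in $W$. At interior points there is nothing to check. By compactness of $\overline\Omega$, (C) implies (V), which is the weak cone condition of [1].

The main result is Theorem 1.1 of [6], with the Lipschitz hypothesis relaxed to (V).

**Theorem 1.1.** *Let $\Omega$ be bounded, connected and open, and assume (V); this holds if $\Omega$ is Lipschitz. There are $h_0>0$, $\delta_0\in\,]0,1/2[$ and $C_i>0$, depending only on $\Omega,m,M$, with the following properties for all $h\in\,]0,h_0]$ and all probability densities $m\le\rho\le M$.*

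*(i) The spectrum of $T_{h,\rho}$ lies in $[-1+\delta_0,1]$ and is discrete in $[1-\delta_0,1]$. The eigenvalue $1$ is simple. For $0\le\lambda\le\delta_0h^{-2}$, the interval $[1-h^2\lambda,1]$ contains at most $C_1(1+\lambda)^{d/2}$ eigenvalues, counted with multiplicity.*

*(ii) The gap $g=g(h,\rho)$ satisfies*

$$
C_2h^2\le g\le C_3h^2, \tag{1.2}
$$

*and for every integer $n\ge0$,*

$$
(1-g)^n\le\sup_{x\in\Omega}\|T_{h,\rho}^n(x,\cdot)-\pi\|_{TV}\le C_4(1-g)^n\le C_4e^{-ng}. \tag{1.3}
$$

Formula (2.43) of [6] uses half of our total variation norm. With that convention the lower bound carries a factor $1/2$, as it does in the proof given there. As in [6], we do not track how the constants depend on $\Omega$ or $d$.

Next, let $L_\rho$ be the self-adjoint operator on $L^2(\pi)$ associated with the form

$$
\frac1{2(d+2)}\int_\Omega|\nabla u|^2\,d\pi,\qquad u\in H^1(\Omega).
$$

For smooth $\rho$, this is $-\frac1{2(d+2)}(\Delta+\rho^{-1}\nabla\rho\cdot\nabla)$ with Neumann boundary condition. When $\Omega$ is Lipschitz its spectrum is discrete. Let $0=\nu_0<\nu_1<\cdots$ be the distinct eigenvalues and $m_j$ their multiplicities.

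**Theorem 1.2.** *Let $\Omega$ be bounded, connected and Lipschitz, and fix a measurable probability density $m\le\rho\le M$. For each $k$, the $k$-th eigenvalue of $h^{-2}(1-T_{h,\rho})$ tends to the $k$-th eigenvalue of $L_\rho$ as $h\to0$, both being counted with multiplicity.*

*In particular, $h^{-2}g(h,\rho)\to\nu_1$. Moreover, given $R,\eta>0$, for all small $h$ we have*

$$
\operatorname{Spec}\big(h^{-2}(1-T_{h,\rho})\big)\cap\,]0,R]\subset\bigcup_{j\ge1}[\nu_j-\eta,\nu_j+\eta],
$$

*and each of these intervals with $\nu_j\le R$ that contains no other $\nu_i$ contains exactly $m_j$ eigenvalues.*

Theorem 1.2 of [6] assumes in addition that the boundary is quasi-regular and that $\rho$ is smooth (continuous, for the limit of the gap).

The proof of Theorem 1.1 in [6] extends functions across the boundary to a torus and compares Dirichlet forms by Fourier series. It then cuts the operator into three spectral pieces and proves Sobolev and Nash inequalities on one of them. The later papers [7, 14] follow that strategy.

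In Section 2 we stay inside $\Omega$ and average over the points visible from $x$ at a scale $r\ge h$. One estimate for this average, Lemma 2.1, gives the Weyl bound, the gap and the decay of densities. The restriction $r\ge h$ costs nothing, because the chain has a fixed probability of spreading over a ball of radius $h$ in one step. No extension operator, Fourier analysis, Sobolev embedding or eigenfunction estimate is needed. Section 3 proves Theorem 1.2. Section 4 treats hard balls and recovers [6, Theorem 4.6]. No result of [6] is used.

Most of the ingredients have a history.

- Lemma 2.1 is a pseudo-Poincaré, or local Poincaré, inequality. Passing from such inequalities to decay estimates by Nash's argument [15] is the method of Coulhon and Saloff-Coste [5] and of Diaconis and Saloff-Coste [8].
- Andrieu and Power [3] split a function into an average and a remainder in order to transfer Poincaré inequalities from diffusions to Metropolis chains. Forms restricted to mutually visible points are studied by Kassmann and Wagner [11].
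- Bounding the bottom of the spectrum by odd cycles is an idea of Diaconis and Stroock [9].
- The last step of Section 2 is Doeblin's splitting. Related decompositions and spectral profile bounds appear in [10] and [2].
- Section 3 is a convergence of forms in the manner of [4, 16]. For Metropolis chains, convergence of forms was already used in [7, 14].

What we add is the choice of the average, and the observation that it replaces the spectral truncation of [6].

## 2 A proof of Theorem 1.1

We prove the theorem for any Markov kernel $T$ on $\Omega$ that is reversible with respect to $\pi$ and satisfies, for all $x\in\Omega$,

$$
T(x,dy)\ge a\,h^{-d}1_{|x-y|<h}\,dy,\qquad T\big(x,\{y:|y-x|>bh\}\big)=0. \tag{2.1}
$$

The kernel (1.1) does so with $a=m/(M|B_1|)$ and $b=1$. In this section, constants depend only on $\Omega,m,M,a,b$, and $C$ may change from line to line.

Put $\mathcal E(u)=\langle(1-T)u,u\rangle$. By stationarity and (2.1),

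$$
\langle(1\pm T)u,u\rangle=\frac12\iint(u(x)\pm u(y))^2\,\pi(dx)T(x,dy)
\ge\frac{am}{2h^d}\iint_{\Omega^2,\ |x-y|<h}(u(x)\pm u(y))^2\,dx\,dy. \tag{2.2}
$$

Since $x+rV_x\subset\Omega$, we also have

$$
|\Omega\cap B(x,r)|\ge vr^d\qquad(x\in\Omega,\ 0<r\le1). \tag{2.3}
$$

For $0<r\le1$, define

$$
P_ru(x)=\frac1{|V_x|}\int_{V_x}u(x+rw)\,dw,\qquad
\mathcal V_r(u)=\int_\Omega\int_{V_x}\big(u(x+rw)-u(x)\big)^2\,dw\,dx.
$$

The set $\{(x,w):w\in V_x\}$ is open, so these integrals make sense. Neither object depends on $h$ or $\rho$.

**Lemma 2.1.** *There is $A\ge1$ such that, for $h\le r\le1$ and $u\in L^2(\pi)$,*

$$
\|u-P_ru\|^2\le\frac Mv\,\mathcal V_r(u)\le A\,(r/h)^2\,\mathcal E(u). \tag{2.4}
$$

*Moreover, for $0<r\le 1$, with $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm on $L^2(\pi)$,*

$$
\|P_r\|_{L^1(\pi)\to L^\infty}\le Ar^{-d},\qquad\|P_r\|_{HS}^2\le Ar^{-d}. \tag{2.5}
$$

*Proof.* The kernel of $P_r$ with respect to $\pi$ is nonnegative, is bounded by $(mvr^d)^{-1}$, and has integral $1$ in its second variable. This gives (2.5). The first inequality in (2.4) is Jensen's.

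For the second, let $k=\lceil r/h\rceil$ and $s=r/k\in[h/2,h]$. If $w\in V_x$, the points $x_j=x+jsw$, $0\le j\le k$, lie in $\Omega$, and

$$
\big(u(x+rw)-u(x)\big)^2\le k\sum_{j=0}^{k-1}\big(u(x_j+sw)-u(x_j)\big)^2.
$$

Integrate in $(x,w)$. In the $j$-th term use the variables $y=x_j$ and $z=x_j+sw$, for which $dy\,dz=s^d\,dx\,dw$. We obtain

$$
\mathcal V_r(u)\le k^2s^{-d}\iint_{\Omega^2,\ |y-z|<h}(u(y)-u(z))^2\,dy\,dz.
$$

Since $k\le2r/h$ and $s\ge h/2$, (2.2) finishes the proof. $\square$

**The bottom of the spectrum.** Write $2u(x)$ as an alternating sum around a triangle. This gives

$$
4u(x)^2\le3\big[(u(x)+u(y))^2+(u(y)+u(z))^2+(u(z)+u(x))^2\big].
$$

Integrate over the triples in $\Omega^3$ whose mutual distances are less than $h$. On the left, keep only $y,z\in B(x,h/2)$ and use (2.3). In each term on the right, the missing variable ranges over a set of volume at most $|B_1|h^d$. Hence

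$$
4v^2(h/2)^{2d}\int_\Omega u^2\,dx\le9|B_1|h^d\iint_{\Omega^2,\ |x-y|<h}(u(x)+u(y))^2\,dx\,dy.
$$

By (2.2), there is a constant $\delta>0$ such that

$$
1+T\ge\delta. \tag{2.6}
$$

**Counting eigenvalues.** Suppose that $h^2$ and $h^2\lambda$ are both at most $1/(8A)$. Then $r=(4A(1+\lambda))^{-1/2}$ lies in $[h,1]$. Let $F$ be the spectral subspace of $T$ for $[1-h^2\lambda,1]$.

A unit vector $u\in F$ has $\mathcal E(u)\le h^2\lambda$. By (2.4), $\|u-P_ru\|\le1/2$, and so $\|P_ru\|\ge1/2$. Summing the squares over an orthonormal family in $F$ gives

$$
\dim F\le4\|P_r\|_{HS}^2\le C_1(1+\lambda)^{d/2}.
$$

In particular the spectrum is discrete in $]1-1/(8A),1]$. With $\delta_0=\min(\delta,1/(16A))$, this proves (i), except for the simplicity of the eigenvalue $1$. That follows from (1.2), which we prove next.

**The gap.** The coordinate function $u(x)=x_1$ has $\mathcal E(u)\le b^2h^2/2$ and $\operatorname{Var}_\pi(u)\ge m\min_c\int_\Omega(x_1-c)^2dx>0$. This is the upper bound in (1.2).

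For the lower bound, we claim that

$$
\int_\Omega u^2\,dx\le C\,\mathcal V_1(u)\qquad\text{whenever }\int_\Omega u\,dx=0. \tag{2.7}
$$

This statement involves neither $h$ nor $\rho$. If it fails, there are $u_n$ of mean zero and norm one in $L^2(dx)$ with $\mathcal V_1(u_n)\to0$. Then $u_n-P_1u_n\to0$ by Jensen's inequality. Since $P_1$ is compact, a subsequence of $u_n$ converges in $L^2$ to some $u$ of mean zero and norm one.

The quadratic form $\mathcal V_1$ is bounded on $L^2$, so $\mathcal V_1(u)=0$. Thus $u$ is almost everywhere constant on each ball of diameter less than $1$ contained in $\Omega$. As $\Omega$ is connected, $u$ is constant, a contradiction.

Subtracting the Lebesgue mean and applying (2.7), then (2.4) with $r=1$, we get $\operatorname{Var}_\pi(u)\le C\mathcal V_1(u)\le Ch^{-2}\mathcal E(u)$ for every $u$. This proves (1.2).

For the total variation estimate, we first show that a density spread at scale $h$ becomes bounded in $L^2$ after about $h^{-2}$ steps.

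**Lemma 2.2.** *Let $f$ be a probability density with respect to $\pi$, with $f\le\kappa h^{-d}$. Then*

$$
\|T^nf\|^2\le C_\kappa\max\big(1,(nh^2)^{-d/2}\big)\qquad(n\ge1).
$$

*Proof.* The function $u=T^nf$ is again a probability density. By Lemma 2.1, for $h\le r\le1$,

$$
\|u\|^2=\langle u,u-P_ru\rangle+\langle u,P_ru\rangle
\le\tfrac12\|u\|^2+\tfrac12A(r/h)^2\mathcal E(u)+Ar^{-d}.
$$

Put $c_n=\|T^nf\|^2$. By (2.6), $\delta(1-T)\le1-T^2$, so $\delta\,\mathcal E(u)\le c_n-c_{n+1}$. With $D=\max(A/\delta,2A,\kappa)$, we obtain

$$
c_n\le D(r/h)^2(c_n-c_{n+1})+Dr^{-d}\qquad(h\le r\le1). \tag{2.8}
$$

Define $r_n$ by $c_n=2Dr_n^{-d}$. The sequence $r_n$ is nondecreasing, and $r_0\ge h$ because $c_0\le\kappa h^{-d}$. If $r_n\le1$, then (2.8) with $r=r_n$ gives $c_{n+1}\le c_n\big(1-h^2/(2Dr_n^2)\big)$. Therefore

$$
r_{n+1}^2\ge r_n^2\Big(1-\frac{h^2}{2Dr_n^2}\Big)^{-2/d}\ge r_n^2+\frac{h^2}{dD}.
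$$

It follows that $r_n^2\ge\min(1,nh^2/(dD))$, which is the assertion. $\square$

**Total variation.** Let $\theta_n=\sup_x\|T^n(x,\cdot)-\pi\|_{TV}$. Let $f_x\pi$ be the uniform distribution on $\Omega\cap B(x,h)$, and put $\gamma=av/2$. By (2.1) and (2.3),

$$
f_x\le(mv)^{-1}h^{-d},\qquad T(x,\cdot)\ge2\gamma f_x\pi.
$$

In particular $\gamma\le1/2$. Using (1.2), decrease $h_0$ so that $g\le\min(\delta,\gamma/2)$. By (2.6), the norm of $T$ on the functions of $\pi$-mean zero is then $1-g$.

Let $n_0=\lceil h^{-2}\rceil$. For $n\ge n_0$, Lemma 2.2 gives

$$
\|T^nf_x-1\|_{L^1(\pi)}\le(1-g)^{n-n_0}\|T^{n_0}f_x-1\|\le C(1-g)^{n-n_0}.
$$

For $n<n_0$ the left side is at most $2$. By (1.2), $(1-g)^{-n_0}\le e^{2gn_0}$ is bounded. So there is a constant $C'\ge1$ with

$$
\|T^nf_x-1\|_{L^1(\pi)}\le C'(1-g)^n\qquad(x\in\Omega,\ n\ge0). \tag{2.9}
$$

Now write $T(x,\cdot)=\gamma f_x\pi+(1-\gamma)R_x$, where $R_x$ is a probability measure. By reversibility,

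$$
T^{n+1}(x,\cdot)-\pi=\gamma\,(T^nf_x-1)\,\pi+(1-\gamma)\int R_x(dy)\,\big(T^n(y,\cdot)-\pi\big).
$$

Hence

$$
\theta_{n+1}\le\gamma C'(1-g)^n+(1-\gamma)\theta_n.
$$

Since $\theta_0\le2$ and $g\le\gamma/2$, induction gives $\theta_n\le2C'(1-g)^n$. This is the upper bound in (1.3).

Finally, let $\Pi u=\int u\,d\pi$. The self-adjoint operator $T^n-\Pi$ has norm at most $\theta_n$ on $L^\infty$, hence on $L^1(\pi)$ by duality, hence on $L^2(\pi)$ by the Riesz–Thorin theorem. Its norm on $L^2(\pi)$ is $(1-g)^n$. This gives the lower bound in (1.3) and proves Theorem 1.1. $\square$

**Remark 1.** Lemma 2.2 also gives the eigenfunction estimate conjectured in [6, Remark 1]. Let $T=T_{h,\rho}$, and suppose $Te=\mu e$ with $\mu=1-h^2\Lambda\ge1-\gamma$. With $k_x=K_{h,\rho}(x,\cdot)/\rho$, we have for almost every $x$

$$
(\mu-m_{h,\rho}(x))\,\mu^ne(x)=\langle k_x,T^ne\rangle=\langle T^nk_x,e\rangle.
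$$

Here $\mu-m_{h,\rho}\ge\gamma$, the $\pi$-integral of $k_x$ lies in $[2\gamma,1]$, and $k_x\le Ch^{-d}$. For $n=\lceil h^{-2}(1+\Lambda)^{-1}\rceil$ the factor $\mu^{-n}$ is bounded. Lemma 2.2 therefore gives $\|e\|_{L^\infty}\le C(1+\Lambda)^{d/4}\|e\|$.

## 3 A proof of Theorem 1.2

We use two standard facts about bounded open sets [1, Theorems 3.22 and 6.3]. Under the segment condition, restrictions of functions in $C_c^\infty(\mathbb R^d)$ are dense in $H^1(\Omega)$. Under the cone condition, $H^1(\Omega)$ embeds compactly in $L^2(\Omega)$. Property (C) implies both conditions directly.

With Section 4 in mind, we allow a general proposal $x\mapsto x+hz$. The law $q$ of $z$ is a symmetric probability measure on $B_1$ with covariance $\sigma^2\,\mathrm{Id}$, $\sigma>0$. Extend $\rho$ by zero and put $\rho_h(x,z)=\min(\rho(x),\rho(x+hz))$. The Dirichlet form of the corresponding Metropolis chain, and its expected limit after rescaling, are

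$$
\mathcal E_h(u)=\frac12\iint\big(u(x+hz)-u(x)\big)^2\rho_h(x,z)\,dx\,q(dz),\qquad
\mathcal D(u)=\frac{\sigma^2}2\int_\Omega|\nabla u|^2\,d\pi.
$$

For $k\ge0$, let $\mu_k(h)$ be the infimum, over $(k+1)$-dimensional subspaces of $L^2(\pi)$, of the maximum of $h^{-2}\mathcal E_h$ on the unit sphere. Define $\lambda_k$ in the same way from $\mathcal D$ and subspaces of $H^1(\Omega)$. By the compact embedding, the $\lambda_k$ are the eigenvalues of the operator associated with $\mathcal D$, and they tend to infinity.

**Proposition 3.1.** *Assume (C), and suppose that for all small $h$,*

$$
\|u-P_ru\|^2\le C(r/h)^2\mathcal E_h(u)\qquad(h\le r\le1,\ u\in L^2(\pi)). \tag{3.1}
$$

*Then $\mu_k(h)\to\lambda_k$ as $h\to0$, for every $k$.*

*Proof.* Let $F$ be a finite-dimensional space of restrictions of functions in $C_c^\infty(\mathbb R^d)$. Taylor's formula and $\rho_h\le\rho$ give

$$
h^{-2}\mathcal E_h(u)\le\mathcal D(u)+C_Fh\|u\|^2\qquad(u\in F).
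$$

By density, $\limsup\mu_k(h)\le\lambda_k$.

For the converse, consider a sequence $h\to0$ and unit vectors $u_h$ with $\limsup h^{-2}\mathcal E_h(u_h)\le\ell<\infty$. By (3.1), for each $r$, all but finitely many $u_h$ lie within $Cr$ of the image of the unit ball under the compact operator $P_r$. So the sequence is relatively compact in $L^2(\pi)$. We claim that every limit $u$ satisfies

$$
u\in H^1(\Omega),\qquad\mathcal D(u)\le\ell. \tag{3.2}
$$

Pass to a subsequence with $u_h\to u$, and let $\Phi\in C_c^\infty(\Omega;\mathbb R^d)$. Moving the difference quotient onto $\Phi$, we find

$$
I_h:=\iint\frac{u_h(x+hz)-u_h(x)}h\;z\cdot\Phi(x)\,dx\,q(dz)\longrightarrow-\sigma^2\int_\Omega u\operatorname{div}\Phi\,dx.
$$

By Cauchy–Schwarz,

$$
I_h^2\le2h^{-2}\mathcal E_h(u_h)\iint\frac{(z\cdot\Phi(x))^2}{\rho_h(x,z)}\,dx\,q(dz).
$$

For small $h$ we have $\rho_h\ge m$ on the support of $\Phi$. Also $\rho_h\to\rho$ in $L^1(dx\,q(dz))$, by continuity of translations in $L^1$. So the last integral tends to $\sigma^2\int|\Phi|^2\rho^{-1}dx$, and

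$$
\Big(\int_\Omega u\operatorname{div}\Phi\,dx\Big)^2\le\frac{2\ell}{\sigma^2}\int_\Omega|\Phi|^2\rho^{-1}\,dx.
$$

The Riesz representation theorem now gives (3.2).

Finally, take a sequence $h\to0$ along which $\mu_k(h)$ tends to $\ell=\liminf_{h\to0}\mu_k(h)$. Choose $(k+1)$-dimensional spaces $F_h$ on whose unit spheres $h^{-2}\mathcal E_h\le\mu_k(h)+h$. Along a subsequence, orthonormal bases of the $F_h$ converge to an orthonormal family. Every unit vector in its span is a limit of unit vectors of $F_h$, and so satisfies (3.2). Hence $\lambda_k\le\ell$. $\square$

For the kernel (1.1), $q$ is uniform on $B_1$, $\sigma^2=1/(d+2)$, and (3.1) is Lemma 2.1. By Theorem 1.1, the spectrum of $h^{-2}(1-T_{h,\rho})$ is discrete in $[0,\delta_0h^{-2}]$. The min–max principle then identifies $\mu_k(h)$ with its $k$-th eigenvalue when $h$ is small. This proves the first assertion of Theorem 1.2. The others follow because $\mu_0(h)=\lambda_0=0<\lambda_1$ and $\lambda_k\to\infty$. $\square$

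## 4 Application to hard balls

Let $\Omega\subset\mathbb R^d$ be bounded, connected and Lipschitz, with $d\ge2$, and let $N\ge2$. For $s\ge0$, set

$$
\mathcal O_s=\{x\in\Omega^N:\ |x_i-x_j|>s\ \ \forall i\ne j\},\qquad
\mathcal F_s=\{x\in\overline\Omega^N:\ |x_i-x_j|\ge s\ \ \forall i\ne j\}.
$$

The state space is $\mathcal O=\mathcal O_\epsilon$, with its uniform probability measure $\pi$. One step of the chain $T_h$ selects an index $i$ uniformly and proposes to displace $x_i$ by a uniform vector of $hB_1\subset\mathbb R^d$. The proposal is accepted exactly when the new configuration lies in $\mathcal O$.

Choose $\alpha>0$, depending only on $\Omega$, with two properties. First, $\Omega$ contains a segment of length $\alpha$. Second, each subset of $\overline\Omega$ of diameter at most $\alpha$ lies in one of the neighbourhoods $U$ of (C); this is possible by Lebesgue's covering lemma. We assume from now on that $N\epsilon\le\alpha$. Equally spaced points on the segment show that $\mathcal O$ is non-empty.

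All the geometry comes from the next lemma. The device of ordering the balls along an inward direction is taken from [6, Lemmas 4.2 and 4.3].

**Lemma 4.1.** *Let $0<s\le\epsilon$ and $\bar x\in\mathcal F_s$. After renumbering the balls, there are an open neighbourhood $\mathcal U$ of $\bar x$ and an open ball $\mathcal W$, contained in the unit ball of $\mathbb R^{Nd}$, such that for $w\in\mathcal W$ and $0<t\le1$:*

*(a) $x+tw\in\mathcal O_s$ for all $x\in\mathcal U\cap\mathcal F_s$;*

*(b) $x+t(w_1,\dots,w_k,0,\dots,0)\in\mathcal O_s$ for all $x\in\mathcal U\cap\mathcal O_s$ and $1\le k\le N$.*

*Proof.* Join $i$ and $j$ when $|\bar x_i-\bar x_j|=s$, and call the components of this graph clusters. The centres of a cluster form a set of diameter less than $\alpha$. They therefore lie in a single $U$, with its associated set $W$. For each cluster, pick $e\in W$ that is not orthogonal to any $\bar x_i-\bar x_j$, $i\ne j$. Number the balls so that $e\cdot(\bar x_i-\bar x_j)>0$ whenever $i<j$ belong to that cluster.

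Put $\xi_i=(\tau/i)e$, where $e$ is the vector chosen for the cluster of $i$. Take $\tau>0$ small, and then $(x,w)$ close enough to $(\bar x,\xi)$. The following three statements hold for the displacements in (a) and (b).

- Balls in different clusters stay at distance greater than $s$, because $|\bar x_i-\bar x_j|>s$ for such pairs.
- Each displaced centre $x_i+tw_i$ lies in $\Omega$, because $x_i\in U\cap\overline\Omega$ and $(i/\tau)w_i\in W$.
- For $i<j$ in the same cluster, $(x_i-x_j)\cdot w_i>0$ and $(x_i-x_j)\cdot(w_i-w_j)>0$, because this is true at $(\bar x,\xi)$.

The displacement of ball $i$ relative to ball $j$, for $i<j$, is $0$, $tw_i$ or $t(w_i-w_j)$. So distances within a cluster never decrease in (b), and they increase strictly in (a). $\square$

Since $\overline{\mathcal O}\subset\mathcal F_\epsilon$, part (a) shows that $\mathcal O$ satisfies (C).

The next proof rests on increasing the smallest distance between the centres, as do [6, Lemma 4.2] and the Morse theory of [12].

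**Lemma 4.2.** *The set $\mathcal O$ is connected.*

*Proof.* Fix $x,y\in\mathcal O$. Let $s$ be the supremum of the numbers $s'$ such that $x$ and $y$ lie in the same component $G_{s'}$ of $\mathcal O_{s'}$. The set $\mathcal O_0$ is path connected, being $\Omega^N$ with finitely many subspaces of codimension $d\ge2$ removed. Hence $s>0$. It suffices to show that $s>\epsilon$, so suppose $s\le\epsilon$.

The set $\Gamma=\bigcap_{s'<s}\overline{G_{s'}}$ is a nested intersection of compact connected sets, and is therefore connected. It contains $x$ and $y$ and lies in $\mathcal F_s$.

Let $\bar x\in\mathcal F_s$, and let $\xi$ be the centre of the ball $\mathcal W$ of Lemma 4.1. By (a), the segment $]z,\bar x+\xi]$ lies in $\mathcal O_s$ for every $z\in\mathcal F_s$ close to $\bar x$. Thus a small neighbourhood of $\bar x$ meets exactly one component of $\mathcal O_s$, and its intersection with $\mathcal F_s$ lies in the closure of that component. Consequently, the closures of the components of $\mathcal O_s$ partition $\mathcal F_s$ into relatively open sets.

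The connected set $\Gamma$ lies in one of these sets, so a path in $\mathcal O_s$ joins $x$ to $y$. By compactness this path lies in $\mathcal O_{s'}$ for some $s'>s$, a contradiction. $\square$

To obtain (2.1), we move away from the boundary and come back, as in [7, Proposition 2.2].

**Lemma 4.3.** *Let $p=2N+1$. There are $\beta,c>0$ such that, for all small $h$ and all $x\in\mathcal O$,*

$$
T_h^p(x,dy)\ge c\,h^{-Nd}\,1_{|x-y|<\beta h}\,dy\quad\text{on }\mathcal O.
$$

*Proof.* Cover $\overline{\mathcal O}$ by finitely many sets $\mathcal U$ from Lemma 4.1, with $s=\epsilon$. Choose $\beta\in\,]0,1[$ so that each corresponding $\mathcal W$ contains a ball $B(\xi,3\beta)$. For $h$ small, uniformly in $x$, the set $\mathcal O\cap B(x,\beta h)$ lies in one $\mathcal U$.

Let $y\in\mathcal U\cap\mathcal O$ and $w\in\mathcal W$. By (b), moving the balls $1,\dots,N$ in turn by $hw_1,\dots,hw_N$ leads from $y$ to $y+hw$ through configurations of $\mathcal O$. The reversed sequence of moves leads back through the same configurations. With $c_0=(N|B_1|)^{-N}$, it follows that

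$$
T_h^N(x,dz)\ge c_0h^{-Nd}\,1_{z-x\in h\mathcal W}\,dz, \tag{4.1}
$$

and, for every $z\in\mathcal O$,

$$
T_h^N(z,dy)\ge c_0h^{-Nd}\,1_{y\in\mathcal U\cap\mathcal O}\,1_{z-y\in h\mathcal W}\,dy. \tag{4.2}
$$

By (4.1), the chain started at $x$ lies in $x+hB(\xi,\beta)$ after $N$ steps with probability at least $c_0|B(\xi,\beta)|$. With probability $\beta^d$, the next proposal has length less than $\beta h$. Whether or not it is accepted, the chain is then at some $z\in x+hB(\xi,2\beta)$. For such $z$ and every $y\in\mathcal O\cap B(x,\beta h)$, we have $z-y\in h\mathcal W$. Apply (4.2) to the last $N$ steps. $\square$

We can now state the result for hard balls.

**Theorem 4.4.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, connected and Lipschitz. There is $\alpha>0$, depending only on $\Omega$, with the following property. If $N\ge2$, $\epsilon>0$ and $N\epsilon\le\alpha$, then the conclusions of Theorems 1.1 and 1.2 hold for $T_h$ on $\mathcal O$. The exponent in the Weyl bound is $Nd/2$, and $L_\rho$ is replaced by the Neumann operator $-\frac1{2N(d+2)}\Delta$ on $\mathcal O$, defined by its form. The constants depend on $\Omega$, $N$ and $\epsilon$.*

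*Proof.* The set $\mathcal O\subset\mathbb R^{Nd}$ is connected and satisfies (C), hence (V). By Lemma 4.3, the kernel $S=T_h^p$ satisfies (2.1) with step $\beta h$ and $b=p/\beta$. So Theorem 1.1 holds for $S$.

Because $p$ is odd, $t\mapsto t^p$ is an increasing homeomorphism of $[-1,1]$. On this interval, $1-t^p\le p(1-t)$. Statement (i) therefore passes from $S$ to $T_h$, with a smaller $\delta_0$ and a larger $C_1$. The gaps are related by $1-g(S)=(1-g)^p$, which gives (1.2).

The distance $\theta_n$ to equilibrium for $T_h$ is nonincreasing in $n$. Hence

$$
\theta_n\le C(1-g)^{p\lfloor n/p\rfloor}\le C'(1-g)^n.
$$

The interpolation argument for the lower bound in (1.3) applies to $T_h$ unchanged.

Finally, $T_h$ is a Metropolis chain of the kind considered in Section 3, in dimension $Nd$, with constant density and $\sigma^2=1/(N(d+2))$. Lemma 2.1 for $S$, together with $1-S\le p(1-T_h)$, gives (3.1). Proposition 3.1 then yields the conclusions of Theorem 1.2, as at the end of Section 3. $\square$

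**Remark 2.** For $\Omega=\,]0,1[^2$, Theorem 4.4 covers the single-disc Metropolis algorithm for hard discs with centres in the unit square, a version of the algorithm of [13], in the regime $N\epsilon\le\alpha$. Like [6, Theorem 4.6], it does not reach the regime of fixed positive density as $N\to\infty$.
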